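\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Summable Gradients for Stochastic Gradient Descent\\ with Adaptive Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a smooth non-convex function, the squared gradients of gradient descent have a finite sum. This one inequality gives both asymptotic convergence and the optimal rate. We prove its stochastic counterpart. For an $M$-smooth function with initial gap $\Delta$ and noise of variance $\sigma^2$, we give a scalar stepsize, computed from past stochastic gradients, with which SGD satisfies
\[
\E\sum_{t=1}^\infty \frac{\|\nabla f(x_t)\|^4}{\|\nabla f(x_t)\|^2+\sigma^2}=O(M\Delta).
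\]
Hence the gradients converge to zero almost surely, and for every $\varepsilon$ an infinite run contains on average $O(M\Delta\varepsilon^{-2}+M\Delta\sigma^2\varepsilon^{-4})$ iterates that are not $\varepsilon$-stationary. Up to a constant, this is the number of queries needed in the worst case to find a single $\varepsilon$-stationary point. For bounded noise we prove high probability versions that adapt to the noise level and to the smoothness, with no logarithm of the horizon. In contrast, no schedule fixed in advance and no non-increasing adaptive stepsize can guarantee a finite sum for any power of the gradients.
\end{abstract}

\section{INTRODUCTION}

Stochastic Gradient Descent (SGD) minimizes a function $f$ through the update $x_{t+1}=x_t-\eta_tg_t$, where $g_t$ is an unbiased estimate of $\nabla f(x_t)$. Its theory for smooth non-convex functions has two separate parts. Under the conditions of \citet{RM},
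\begin{equation}\label{eq:rm}
\sum_{t=1}^\infty\eta_t=\infty,\qquad \sum_{t=1}^\infty\eta_t^2<\infty,
\end{equation}
the gradients converge to zero almost surely, at no specified speed \citep{BT}. With stepsizes of order $1/\sqrt T$, a random iterate among the first $T$ has expected squared gradient $O(1/\sqrt T)$ \citep{GL}. No single schedule satisfying \eqref{eq:rm} is that large at every horizon.

\citet{LO} brought both parts to adaptive stepsizes. They studied
\begin{equation}\label{eq:lo}
\eta_t=\frac{\alpha}{\big(\beta+\sum_{i<t}\|g_i\|^2\big)^{1/2+\epsilon}},
\end{equation}
a variant of AdaGrad \citep{DHS}, and proved almost sure convergence as well as a rate for the best iterate that adapts to the noise. The separation persists in their results, since the first needs $\epsilon>0$ and the second then loses a factor $T^\epsilon$. They also pointed out that no explicit rate was known for the last iterate.

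Gradient descent has no such separation. With stepsize $1/M$ on an $M$-smooth function with initial gap $\Delta$, it satisfies
\begin{equation}\label{eq:gd}
\sum_{t=1}^\infty\|\nabla f(x_t)\|^2\le 2M\Delta .
\end{equation}
A long plateau can postpone a steep region as much as we like, so one cannot bound \emph{when} the large gradients occur. Inequality \eqref{eq:gd} bounds \emph{how many} there are over the whole run, which is a quantitative form of the convergence of the last iterate.

We ask two questions: 1) Is there a stepsize for which SGD satisfies an inequality like \eqref{eq:gd}, strong enough to imply both almost sure convergence and the optimal rate? 2) Is adaptivity necessary for it, or would a well-tuned schedule do? Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:step}, we prove that schedules fixed in advance and non-increasing adaptive stepsizes, including \eqref{eq:lo}, cannot guarantee any form of summability. We then introduce a stepsize that can grow back.
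\item In Section~\ref{sec:main}, we prove the inequality in the abstract, assuming only a second moment bound on the noise. It is optimal up to a constant factor. It implies almost sure convergence, the almost sure rate $o(1/\sqrt T)$ for the average squared gradient, and, with a randomized clock, the optimal rate for the last iterate at every time.
\item In Section~\ref{sec:adapt}, we prove high probability versions for bounded noise. The first needs no knowledge of the noise level. The second uses two samples per iteration and needs no knowledge of the problem at all.
\end{itemize}
Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:setup} fixes the setting.

\section{RELATED WORK}\label{sec:rel}

Under \eqref{eq:rm} and mild additional conditions, the smallest squared gradient is almost surely $o(1/\sum_{t\le T}\eta_t)$ \citep{SGD21,LY}. This always falls short of $1/\sqrt T$, because \eqref{eq:rm} forces $\sum_{t\le T}\eta_t=o(\sqrt T)$. For the global AdaGrad stepsize, the results of \citet{LO} and \citet{WWB} have been extended to unbounded gradients, affine variance and high probability \citep{Faw,AK,Liu}. These bounds control the average over a finite horizon and contain powers of $\ln T$. \citet{JWW} prove almost sure convergence without the parameter $\epsilon$, under further assumptions that include non-flatness at infinity. None of these results bounds the number of large gradients in an infinite run.

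On the negative side, for $\varepsilon\le c\sqrt{M\Delta}$ and in large dimension, every randomized algorithm needs
\begin{equation}\label{eq:lb}
\Omega\big(M\Delta\varepsilon^{-2}+M\Delta\sigma^2\varepsilon^{-4}\big)
\end{equation}
queries to an oracle of variance $\sigma^2$ to guarantee $\E\|\nabla f(x)\|\le\varepsilon$ \citep{CDHS,Arj}. \citet{DS} rule out dimension-free rates at a fixed iterate for a broad class of deterministic algorithms that depend continuously on the gradients. \citet{OW} rule out a last-iterate rate for AdaGrad on convex problems with time-dependent oracles. Counting the mistakes of an infinite run at all accuracies simultaneously is the Uniform-PAC criterion of \citet{DLB} in reinforcement learning.

Our stepsize has several ancestors. \citet{Kesten} drives the stepsize by a data-dependent counter, which never decreases. The closest algorithm we know is the heuristic of \citet{SZL}, which estimates a signal-to-noise ratio by moving averages with adaptive memory. The same ratio sets the batch size in the norm test of \citet{Byrd}, whose analysis uses the true gradient norm, and in the sequential sampling of \citet{Levy} for convex functions. \citet{ZCO} learn a stepsize online from two gradients per iteration and compete with the best constant one. Stochastic trust-region methods move their radius in both directions, and are analyzed through a potential that couples it to the objective \citep{BCMS}. They require increasingly accurate estimates of gradients and function values.

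In the proofs, we borrow the error recursion for momentum from \citet{CM} and the link between momentum and iterate averaging from \citet{SGD21}. The potential in Lemma~\ref{lem:counter} is modeled on pathwise proofs of Doob's inequality \citep{Acc}.

\section{PROBLEM SET-UP}\label{sec:setup}

\paragraph{Notation.} Norms are Euclidean and $x_+=\max\{x,0\}$. The letter $C$ denotes an absolute constant that may change between occurrences. For $\sigma>0$ and a vector or scalar $v$, let
\[
\omega_\sigma(v)=\frac{\|v\|^2}{\|v\|^2+\sigma^2},\qquad \psi_\sigma(v)=\omega_\sigma(v)\|v\|^2 ,
\]
and let $\psi_0(v)=\|v\|^2$. We drop the subscript when it is clear.

\paragraph{Setting and Assumptions.} The function $f:\R^d\to\R$ has a finite infimum $f^\star$, the point $x_1$ is deterministic, and $\Delta>0$ satisfies $f(x_1)-f^\star\le\Delta$. A query at $x$ returns $g(x,\xi)$, with a fresh independent sample $\xi$. We always assume:
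\begin{itemize}
\item[(\textbf{H1})] $\nabla f$ is $M$-Lipschitz.
\item[(\textbf{H2})] $\E_\xi\, g(x,\xi)=\nabla f(x)$ for all $x$.
\end{itemize}
A standard consequence of (\textbf{H1}) is $\|\nabla f(x_1)\|^2\le2M\Delta$. On the noise, we use one of the following:
\begin{itemize}
\item[(\textbf{H3})] $\E_\xi\|g(x,\xi)-\nabla f(x)\|^2\le B(\sigma^2+\|\nabla f(x)\|^2)$ for all $x$, where $B\ge1$ and $\sigma>0$.
\item[(\textbf{H3'})] $\|g(x,\xi)-\nabla f(x)\|\le S$ for all $x$ and $\xi$.
\end{itemize}
Assumption (\textbf{H3}) is the one of \citet{BT}. With $B=1$ it covers any noise of variance at most $\sigma^2$. Assumption (\textbf{H3'}) is the one used by \citet{LO} for almost sure convergence. We never assume that $f$ is Lipschitz or coercive.

We write $g_t=g(x_t,\xi_t)$, $h_t=\nabla f(x_t)$ and $\zeta_t=g_t-h_t$. A quantity indexed by $t$ is \emph{predictable} if it is determined before $\xi_t$ is drawn, and $\E_t$ is the expectation conditional on everything drawn before $\xi_t$.

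\section{LETTING THE STEPSIZE GROW BACK}\label{sec:step}

A \emph{rule} computes $\eta_t\in[0,\bar\eta]$ as a measurable function of $g_1,\dots,g_t$ and of an independent random seed, where $\bar\eta>0$ is a constant. It is \emph{oblivious} if it ignores the gradients, and \emph{monotone} if $\eta_{t+1}\le\eta_t$ always. Every bounded schedule is oblivious. The stepsize \eqref{eq:lo} with $\beta>0$ is monotone, with or without the current gradient in the sum. Neither kind of rule can give what we want, even if it is designed with knowledge of $M$, $\Delta$ and $S$.

\begin{theorem}\label{thm:nec}
Let $M,\Delta,S>0$, and let $\chi:[0,\infty)\to[0,\infty)$ be non-decreasing and positive on $(0,\infty)$. For every oblivious or monotone rule, there is a problem on $\R^2$ satisfying (\textbf{H1}, \textbf{H2}, \textbf{H3'}), with initial gap at most $\Delta$, on which $\sum_{t=1}^\infty\chi(\|\nabla f(x_t)\|)=\infty$ with positive probability.
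\end{theorem}

The proof is in the Appendix. With $\chi(r)=e^{-1/r}$, it gives one problem on which, with positive probability, $\sum_t\|\nabla f(x_t)\|^p=\infty$ for all $p>0$. The noise forces the stepsize to vanish, and a steep region that is met late is then crossed too slowly.

So the stepsize must increase when the gradient does. Suppose that the variance is at most $\sigma^2$ and that $\|h_t\|$ is known. Minimizing the usual bound on the expected value of $f(x_{t+1})$ gives $\eta_t=\omega(h_t)/M$, and then $\E\sum_t\psi(h_t)\le2M\Delta$. The difficulty is to imitate this choice from the samples. Confidence intervals that are valid over an infinite run must widen with time, which delays the reaction to a late steep region. We use a fixed threshold instead, and show that the resulting errors have a finite total cost.

Our stepsize keeps a real counter $n_t\ge K$ and an average $m_t$ of the past gradients:
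\begin{equation}\label{eq:rule}
\eta_t=\frac{\gamma_t}{n_t},\qquad
m_{t+1}=m_t+\frac{g_t-m_t}{n_t},\qquad
n_{t+1}=\min\left\{n_t+1,\ K\left(1+\frac{s_{t+1}^2}{\|m_{t+1}\|^2}\right)\right\}.
\end{equation}
The second entry of the minimum is $+\infty$ when $m_{t+1}=0$. Here $K$ is a constant, $s_t$ is the noise level or an estimate of it, and $\gamma_t$ is constant except in Section~\ref{sec:free}.

While the counter advances by one, $m_t$ is an ordinary running mean and the stepsize decays like $1/t$. When the mean becomes large compared with its standard error, the counter is rewound to the sample size at which that mean would be just significant. The iterate always moves along $g_t$, and $m_t$ only sets the length of the step. As in \citet{LO}, the stepsize is predictable, so the update direction is unbiased.

\section{SUMMABLE GRADIENTS FOR NON-CONVEX FUNCTIONS}\label{sec:main}

Our main result is the following.

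\begin{theorem}\label{thm:main}
Assume (\textbf{H1}, \textbf{H2}, \textbf{H3}). Use \eqref{eq:rule} with $K=1000B$, $\gamma_t=\gamma\in(0,\frac1{10M}]$, $s_t=\sigma$, $m_1=0$ and $n_1=K(1+\sigma^2/\beta)$, where $\beta\ge\min\{\sigma^2,2M\Delta\}$. Then
\[
\E\sum_{t=1}^\infty\frac{\|\nabla f(x_t)\|^4}{\|\nabla f(x_t)\|^2+\sigma^2}\le CB\left(\frac\Delta\gamma+\beta\right).
\]
\end{theorem}

The choice $\beta=\sigma^2$ does not require $\Delta$. The choice $\beta=2M\Delta$, $\gamma=\frac1{10M}$ gives the bound $CBM\Delta$. The next corollary lists what follows on each run.

\begin{corollary}\label{cor:path}
Whenever $G:=\sum_{t=1}^\infty\psi_\sigma(h_t)$ is finite, the following hold.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$, at most $G(\varepsilon^{-2}+\sigma^2\varepsilon^{-4})$ iterates have $\|h_t\|\ge\varepsilon$. In particular, $h_t\to0$.
\item[(b)] For every set $I$ of $T$ iterations, $\frac1T\sum_{t\in I}\|h_t\|^2\le\frac GT+\sigma\sqrt{\frac GT}$.
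\item[(c)] $\frac1T\sum_{t=1}^T\|h_t\|^2=o(1/\sqrt T)$ and $\liminf_{t\to\infty}\sqrt{t\ln t}\,\|h_t\|^2=0$.
\end{itemize}
\end{corollary}
\begin{proof}
Each iterate counted in (a) contributes at least $\psi(\varepsilon)$ to $G$. For (b), the function $x\mapsto x^2/(x+\sigma^2)$ is convex, so the average $A$ satisfies $A^2\le(A+\sigma^2)G/T$. Solving for $A$ gives the claim. The same argument on $\{t_0+1,\dots,T\}$ shows that $\limsup_T T^{-1/2}\sum_{t\le T}\|h_t\|^2\le\sigma(\sum_{t>t_0}\psi(h_t))^{1/2}$ for every $t_0$, which proves the first part of (c). The second holds because $\sum_t\|h_t\|^4<\infty$ while $\sum_{t\ge2}1/(t\ln t)=\infty$.
\end{proof}

Part (b) is the usual rate of SGD, but it holds even for the \emph{worst} $T$ iterates of the infinite run. Part (c) improves the conclusion $\liminf_t t^{1/2-\epsilon}\|h_t\|^2=0$ of \citet{LO}, under weaker assumptions on $f$ and on the noise.

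For a guarantee at a prescribed time, the obstruction of \citet{DS} has to be avoided. It is enough to implement the random index of \citet{GL} online.

\begin{corollary}\label{cor:last}
Draw $\theta$ uniformly from $(0,1)$ once. Given $\theta$, perform each iteration independently with probability $\theta$, and otherwise use stepsize $0$ and leave the state unchanged. Let $\tilde x_t$ be the resulting iterates, and let $G$ refer to the run without pauses. Then, for all $T\ge1$ and $\varepsilon>0$,
\[
\E\|\nabla f(\tilde x_T)\|^2\le\frac{\E G}T+\sigma\sqrt{\frac{\E G}T},\qquad
\Pr\big[\|\nabla f(\tilde x_T)\|\ge\varepsilon\big]\le\frac{\E G}{T}\left(\frac1{\varepsilon^2}+\frac{\sigma^2}{\varepsilon^4}\right).
\]
\end{corollary}
\begin{proof}
The number of iterations performed among the first $T-1$ is uniform on $\{0,\dots,T-1\}$ and independent of the samples they use. Hence $\E\,\psi(\nabla f(\tilde x_T))\le\E G/T$. Apply Jensen's and Markov's inequalities.
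\end{proof}

\paragraph{Remark.} With $\E G\le CM\Delta$, the first bound matches \eqref{eq:lb}. Therefore, for $B=1$, no algorithm improves the tuned bound of Theorem~\ref{thm:main} by more than a constant factor. For a fixed $\varepsilon$, the second bound decays as $1/T$, while Markov's inequality applied to the usual rate gives $1/\sqrt T$.

\medskip
The proof of Theorem~\ref{thm:main} rests on two deterministic lemmas, proved in the Appendix. To reuse them later, we state them for any run of \eqref{eq:rule} such that
\[
n_1\ge K\ge1000,\qquad 0\le s_1\le s_2\le\dots\le\sigma,\qquad m_1=0\ \text{ or }\ n_1=K.
\]
Define
\[
a_t=\frac1{n_t},\qquad r_t=s_t\sqrt{Ka_t},\qquad J_t=s_{t+1}^2-s_t^2,\qquad D_t=a_t\big(\|h_t\|^2+\|m_t\|^2+r_t^2\big).
\]
By \eqref{eq:rule}, for all $t\ge1$ we have
\begin{equation}\label{eq:inv}
K\le n_{t+1}\le n_t+1,\qquad n_t\,\omega(m_t)\le K,
\end{equation}
and consequently
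\begin{equation}\label{eq:facts}
a_t^2\big(\|h_t\|^2+\|m_t\|^2+s_t^2\big)\le\frac{D_t}K,\qquad \psi(m_t)\le KD_t .
\end{equation}

The first lemma shows that the stepsize is not too large: all the rewinds, including the mistaken ones, are paid for by the descent term $a_t\|h_t\|^2$.

\begin{lemma}\label{lem:counter}
Let $W_t=20\|m_t\|^2+(r_t-\|m_t\|)_+^2$. There are predictable vectors $z_t$ with $\|z_t\|^2\le2D_t$ such that
\[
W_{t+1}\le W_t-\tfrac14D_t+29a_t\|h_t\|^2+21a_t^2\|g_t\|^2+\langle z_t,\zeta_t\rangle+J_t .
\]
\end{lemma}

The second lemma shows that the stepsize is not too small, because $m_t$ follows the gradient. The increments of $h_t$ are as large as the noise and need not be centered, so we compare $m_t$ with the gradient at an averaged point. Let
\begin{gather*}
y_1=x_1+\gamma_1m_1,\qquad y_{t+1}=(1-a_t)y_t+a_tx_t,\\
u_t=\nabla f(y_t),\qquad e_t=m_t-u_t,\qquad \mu_t=\max\{\|m_t\|,\,10M\|y_t-x_t\|\}.
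\end{gather*}
By (\textbf{H1}),
\begin{equation}\label{eq:u}
\|h_t-u_t\|\le\mu_t/10,\qquad\|u_{t+1}-u_t\|\le a_t\mu_t/10.
\end{equation}
The vector $q_t=h_t-u_t+(u_t-u_{t+1})/a_t$ is predictable, since $y_{t+1}$ does not involve $g_t$, and
\begin{equation}\label{eq:e}
e_{t+1}=(1-a_t)e_t+a_tq_t+a_t\zeta_t,\qquad\|q_t\|\le\mu_t/5 .
\end{equation}
Moreover,
\begin{equation}\label{eq:d}
y_{t+1}-x_{t+1}=(1-a_t)(y_t-x_t)+a_t\gamma_tg_t .
\end{equation}
So, when $\gamma_t=\gamma\le\frac1{10M}$, we have $y_t-x_t=\gamma m_t$ and $\mu_t=\|m_t\|$.

\begin{lemma}\label{lem:track}
Assume (\textbf{H1}) and let $\Phi_t=(n_t-1)\psi(e_t)$. There are predictable vectors $z_t'$ with $\|z'_t\|^2\le16(\psi(e_t)+\psi(\mu_t))$ such that
\[
\Phi_{t+1}\le\Phi_t-\tfrac12\psi(e_t)+\tfrac14\psi(\mu_t)+\langle z_t',\zeta_t\rangle+R_t,
\]
where
\[
R_t=\left(108\,a_t\frac{\mu_t^2+\|h_t\|^2}{\sigma^2+\|h_t\|^2}+24Ka_t^2\right)\|\zeta_t\|^2 .
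\]
Moreover, $\psi(h_t)\le20(\psi(e_t)+\psi(\mu_t))$.
\end{lemma}

Although $\psi$ is quartic near zero, $R_t$ is only quadratic in the noise. The reason is that a large noise vector rewinds the counter in the same iteration in which it perturbs $m_t$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Smoothness gives
\begin{equation}\label{eq:descent}
f(x_{t+1})\le f(x_t)-\gamma_ta_t\|h_t\|^2-\gamma_ta_t\langle h_t,\zeta_t\rangle+\tfrac M2\gamma_t^2a_t^2\|g_t\|^2 .
\end{equation}
Let $U_t=W_t+30(f(x_t)-f^\star)/\gamma$. Since $M\gamma\le1/10$, Lemma~\ref{lem:counter} and \eqref{eq:descent} imply
\begin{equation}\label{eq:U}
U_{t+1}\le U_t-\tfrac14D_t+23a_t^2\|g_t\|^2+\langle z_t-30a_th_t,\zeta_t\rangle+J_t .
\end{equation}
Here $J_t=0$. By (\textbf{H2}), (\textbf{H3}) and \eqref{eq:facts},
\[
\E_t\,a_t^2\|g_t\|^2\le2Ba_t^2(\|h_t\|^2+\sigma^2)\le2BD_t/K,
\]
so $\E_tU_{t+1}\le U_t-D_t/8$. In the same way, using $\mu_t=\|m_t\|$, we get $\E_tR_t\le(108+24)BD_t$. Since $\psi(\mu_t)\le KD_t$ and $K/4+132B\le K$, Lemma~\ref{lem:track} gives
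\[
\E_t\Phi_{t+1}\le\Phi_t-\tfrac12\psi(e_t)+KD_t .
\]
Define the non-negative quantities
\begin{equation}\label{eq:V}
V_t=16KU_t+\Phi_t,\qquad c_t=KD_t+\psi(e_t).
\end{equation}
We have shown that $\E_tV_{t+1}\le V_t-c_t/2$. Also, $\psi(h_t)\le20c_t$ by Lemma~\ref{lem:track}. Summing over $t$ and using monotone convergence, we obtain $\E\sum_t\psi(h_t)\le40V_1$.

It remains to bound $V_1$. We have $W_1=r_1^2\le\beta$ and $e_1=-h_1$. If $\beta\ge\sigma^2$, then $n_1\le2K$. If $\beta\ge2M\Delta\ge\|h_1\|^2$, then $n_1\omega(h_1)\le K$. In both cases $\Phi_1\le2K\|h_1\|^2\le K\Delta/\gamma$. Hence $V_1\le481K(\Delta/\gamma+\beta)$.
\end{proof}

\section{ADAPTIVE GUARANTEES IN HIGH PROBABILITY}\label{sec:adapt}

We now remove the knowledge of the problem parameters, assuming bounded noise. We will use the following standard inequality.

\begin{lemma}\label{lem:mart}
Assume (\textbf{H2}, \textbf{H3'}) with $S>0$, and let $L,\kappa>0$ be constants. Let $Z_t$ be predictable vectors with $\|Z_t\|^2\le Lc_t$, where $c_t\ge0$. With probability at least $1-\delta$, for all $T$,
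\[
\sum_{t=1}^T\langle Z_t,\zeta_t\rangle\le\kappa\sum_{t=1}^Tc_t+\frac{LS^2}{2\kappa}\ln\frac1\delta .
\]
\end{lemma}

The stepsizes in this section do not depend on $S$. We may therefore assume $S>0$ in the proofs, and obtain the noiseless case by letting $S$ decrease to zero.

\subsection{Adapting to the Noise Level}

Here we only need an upper bound on $M$, as in the adaptive rates of \citet{LO}. We draw one extra stochastic gradient $g_0$ at $x_1$ and set
\begin{equation}\label{eq:s}
m_1=g_0,\qquad s_1=0,\qquad s_{t+1}=\max\{s_t,\ \|g_t\|-2\|m_t\|\}.
\end{equation}

\begin{theorem}\label{thm:noise}
Assume (\textbf{H1}, \textbf{H2}, \textbf{H3'}). Use \eqref{eq:rule} and \eqref{eq:s} with $n_1=K=1000$ and $\gamma_t=\gamma\in(0,\frac1{10M}]$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{t=1}^\infty\psi_S(\nabla f(x_t))\le C\left(\frac\Delta\gamma+S^2\ln\frac e\delta\right).
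\]
\end{theorem}

\paragraph{Remark.} The sum is almost surely finite, and integrating the tail bounds its expectation by $C(\Delta/\gamma+S^2)$. So both corollaries apply with $\sigma=S$. For $S=0$ and $\gamma=\frac1{10M}$ we recover \eqref{eq:gd} up to a constant. In general, one stepsize converges almost surely and interpolates between $O(1/T)$ and $O(S/\sqrt T)$, for all $T$ at once and with no factor $\ln T$.

\medskip
The proof needs the fact that \eqref{eq:s} never mistakes a large gradient for noise.

\begin{lemma}\label{lem:s}
In the setting of Theorem~\ref{thm:noise}, $s_t\le3S$ for all $t$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
By Lemma~\ref{lem:s}, we can use Lemmas~\ref{lem:counter} and \ref{lem:track} with $\sigma=3S$, and $\sum_tJ_t\le9S^2$. From \eqref{eq:s},
\[
\|g_t\|^2\le(2\|m_t\|+s_{t+1})^2\le5(\|m_t\|^2+s_t^2+J_t).
\]
So \eqref{eq:facts} gives $a_t^2\|g_t\|^2\le5D_t/K+5J_t/K^2$, and \eqref{eq:U} becomes
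\[
U_{t+1}\le U_t-\tfrac18D_t+\langle z_t-30a_th_t,\zeta_t\rangle+2J_t .
\]
Using $\|\zeta_t\|^2\le\sigma^2/9$ in the first term of $R_t$ and $\|\zeta_t\|^2\le2\|g_t\|^2+2\|h_t\|^2$ in the second, we get $R_t\le(12+288)D_t+J_t$. Since $K/4+300\le K$, the quantities in \eqref{eq:V} satisfy
\[
V_{t+1}\le V_t-\tfrac12c_t+\langle Z_t,\zeta_t\rangle+33KJ_t,\qquad Z_t=16K(z_t-30a_th_t)+z_t' .
\]
The bounds on $z_t$ and $z_t'$ and \eqref{eq:facts} give $\|Z_t\|^2\le Cc_t$. By Lemma~\ref{lem:mart} with $\kappa=1/4$, with probability at least $1-\delta$,
\[
\tfrac14\sum_{t=1}^\infty c_t\le V_1+CS^2\ln\frac e\delta .
\]
We have $r_1=0$, $\|m_1\|\le\|h_1\|+S$ and $\|e_1\|\le S+\|m_1\|/10$, so $V_1\le C(\Delta/\gamma+S^2)$. Finally, $\psi_S(h_t)\le9\psi_{3S}(h_t)\le180c_t$.
\end{proof}

\subsection{Adapting to the Smoothness}\label{sec:free}

When $M$ is unknown, the oscillations caused by a long step look like noise. To tell them apart, at each iteration we first draw a stochastic gradient $g_t'$ at $x_t$, and then draw the independent $g_t$ used in the update. We set $m_1=0$, $s_1=0$, and
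\begin{equation}\label{eq:free}
s_{t+1}=\max\{s_t,\|g_t-g_t'\|\},\qquad\gamma_t=\frac\alpha{b_t},\qquad b_t^2=\beta+\sum_{i=1}^t\frac{\|g_i'\|^2+s_i^2}{n_i^2}.
\end{equation}
Thus $\gamma_t$ is a predictable AdaGrad stepsize for the gradients damped by the counter. The proof shows that its denominator stays bounded even in the presence of noise.

\begin{theorem}\label{thm:free}
Assume (\textbf{H1}, \textbf{H2}, \textbf{H3'}). Use \eqref{eq:rule} and \eqref{eq:free} with $n_1=K=1000$ and any $\alpha,\beta>0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{t=1}^\infty\psi_S(\nabla f(x_t))\le C\left(1+\frac{\alpha M}{\sqrt\beta}\right)^{8}\left(\frac\Delta\alpha+\sqrt\beta+\frac{S^2}{\sqrt\beta}\ln\frac e\delta\right)^2 .
\]
\end{theorem}

\begin{proof}
Let $\gamma_0=\alpha/\sqrt\beta$, $\rho=M\gamma_0$, $\ell=\ln(e/\delta)$ and $H=\Delta/\alpha+\sqrt\beta+S^2\ell/\sqrt\beta$. Note that $S^2\ell\le H^2$. Since $s_t\le2S$, we can use Lemmas~\ref{lem:counter} and \ref{lem:track} with $\sigma=2S$, and $\sum_tJ_t\le4S^2$. We apply Lemma~\ref{lem:mart} three times, each with failure probability $\delta/3$.

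\emph{Step 1: the sum of the $D_t$.} Let $E_t=D_t+a_t^2\|g_t'\|^2$. From $\|g_t\|^2+\|g_t'\|^2=\|g_t-g_t'\|^2+2\langle g_t',h_t+\zeta_t\rangle$, we get
\[
\|g_t\|^2+\tfrac12\|g_t'\|^2\le s_t^2+J_t+2\|h_t\|^2+2\langle g_t',\zeta_t\rangle .
\]
Substituting in Lemma~\ref{lem:counter} and using \eqref{eq:facts}, we obtain
\begin{equation}\label{eq:W2}
W_{t+1}\le W_t-\tfrac18E_t+29a_t\|h_t\|^2+\langle\tilde z_t,\zeta_t\rangle+2J_t,
\end{equation}
where $\tilde z_t=z_t+42a_t^2g_t'$ is predictable and $\|\tilde z_t\|^2\le CE_t$. Also, with $b_0=\sqrt\beta$, the inequality $\|g_t\|\le\|g_t'\|+s_{t+1}$ and \eqref{eq:facts} give
\begin{equation}\label{eq:b}
a_t^2\|g_t\|^2\le2(b_t^2-b_{t-1}^2)+J_t,\qquad b_t^2-b_{t-1}^2\le E_t .
\end{equation}
Let $X_T=\sum_{t\le T}E_t/b_t$. It follows from \eqref{eq:b} that
\[
\sum_{t\le T}\gamma_t^2a_t^2\|g_t\|^2\le4\alpha^2\left(\ln\frac{b_T}{\sqrt\beta}+\frac{S^2}\beta\right),\qquad b_T\le\sqrt\beta+X_T .
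\]
Multiply \eqref{eq:W2} by $\gamma_t$, add $30$ times \eqref{eq:descent}, and sum over $t\le T$. We have $\sum_{t\le T}\gamma_t(W_t-W_{t+1})\le0$, because $W_1=0$, $W_t\ge0$ and $\gamma_t$ is non-increasing. The coefficient of $\zeta_t$ is $\gamma_t(\tilde z_t-30a_th_t)$, whose squared norm is at most $C\gamma_0\gamma_tE_t$. Lemma~\ref{lem:mart} with $\kappa=1/16$ then gives, for all $T$,
\[
\frac{\alpha X_T}{16}\le30\Delta+C\gamma_0S^2\ell+60M\alpha^2\left(\ln\Big(1+\frac{X_T}{\sqrt\beta}\Big)+\frac{S^2}\beta\right).
\]
Since $\ln(1+x)\le\sqrt x$, this implies $X_T\le C(1+\rho)H+C\rho\sqrt{HX_T}$, so $X_T\le C(1+\rho)^2H$. Next, $\sum_{t\le T}E_t\le b_TX_T$. Summing \eqref{eq:W2} without weights, Lemma~\ref{lem:mart} with $\kappa=1/8$ gives $W_{T+1}\le29\sum_{t\le T}D_t+CS^2\ell$ for all $T$. Altogether,
\begin{equation}\label{eq:A}
A:=\sum_{t=1}^\infty E_t+\sup_t\|m_t\|^2\le C(1+\rho)^4H^2 .
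\end{equation}

\emph{Step 2: the averaged point.} Let $\pi_{j,t}=\prod_{i=j}^{t-1}(1-a_i)$ and $\lambda_j=(\gamma_{j-1}-\gamma_j)/\gamma_0\ge0$. By induction on \eqref{eq:d},
\[
v_t:=\frac{y_t-x_t}{\gamma_0}=\frac{\gamma_t}{\gamma_0}m_t+\sum_{j=2}^t\lambda_j\pi_{j,t}m_j .
\]
The weights $\gamma_t/\gamma_0,\lambda_2,\dots,\lambda_t$ sum to at most $1$. Hence, for both $\varphi=\psi$ and $\varphi=\|\cdot\|^2$, convexity and scaling (Lemma~\ref{lem:psi} in the Appendix) give
\[
\varphi(v_t)\le\varphi(m_t)+\sum_{j=2}^t\lambda_j\pi_{j,t}^2\varphi(m_j).
\]
Telescoping shows that $\sum_{t\ge j}a_t\pi_{j,t}\le1$. It also shows that $\sum_{t\ge j}\pi_{j,t}^2\le2n_j$, because \eqref{eq:inv} implies
\[
(n_{t+1}-1)\pi_{j,t+1}^2\le(n_t-1)\pi_{j,t}^2-(1-a_t)\pi_{j,t}^2 .
\]
Using $n_j\psi(m_j)\le K\|m_j\|^2$, we conclude that $\sum_t(\psi(v_t)+a_t\|v_t\|^2)\le CA$. Since $\mu_t=\max\{\|m_t\|,10\rho\|v_t\|\}$,
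\begin{equation}\label{eq:mu}
\sum_{t=1}^\infty\big(\psi(\mu_t)+a_t\mu_t^2\big)\le C(1+\rho)^4A .
\end{equation}

\emph{Step 3: the gradients.} By \eqref{eq:b}, $\sum_ta_t^2\|\zeta_t\|^2\le C(A+S^2)$. Together with $\|\zeta_t\|\le\sigma$ and \eqref{eq:mu}, this gives $\sum_tR_t\le C(1+\rho)^4A+CS^2$. Moreover, $\Phi_1\le2KM\Delta\le2K\rho H^2$. Sum the inequality of Lemma~\ref{lem:track} and apply Lemma~\ref{lem:mart} with $c_t=\psi(e_t)+\psi(\mu_t)$ and $\kappa=1/4$. By \eqref{eq:A} and \eqref{eq:mu},
\[
\tfrac14\sum_t\psi(e_t)\le\Phi_1+\tfrac12\sum_t\psi(\mu_t)+\sum_tR_t+CS^2\ell\le C(1+\rho)^8H^2 .
\]
The claim follows from $\psi_S(h_t)\le4\psi_{2S}(h_t)\le80(\psi(e_t)+\psi(\mu_t))$.
\end{proof}

\section{DISCUSSION AND FUTURE WORK}

We have shown that the basic inequality of gradient descent extends to SGD, with fourth powers in place of squares below the noise level. Almost sure convergence and the optimal finite-time rate then follow from one bound, for one stepsize. \citet{LO} asked when adaptive stepsizes do better than plain SGD, and answered that they save the tuning to the noise level. Theorems~\ref{thm:nec} and \ref{thm:main} give an advantage that no tuning of a schedule can recover, and show that it requires the stepsize to increase in response to the data.

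The results have limitations. The constants are not optimized: the proof of Theorem~\ref{thm:main} gives $C=2\cdot10^7$, and we make no claim about practical performance. Theorem~\ref{thm:main} uses bounds on the smoothness and on the variance. Theorems~\ref{thm:noise} and \ref{thm:free} adapt to the range of the noise rather than to its variance, and the polynomial price for an unknown $M$ in Theorem~\ref{thm:free} is probably not the best possible. The guarantee at a prescribed time in Corollary~\ref{cor:last} relies on randomization.

It would be interesting to know whether the second sample in Theorem~\ref{thm:free} is necessary, and whether \eqref{eq:rule} has a coordinate-wise version. Since the counter follows the size of the gradient, the same stepsize may also adapt to an unknown \L ojasiewicz exponent.

\begin{thebibliography}{99}\small
\bibitem[Acciaio et~al.(2013)]{Acc} B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, W.~Schachermayer, and J.~Temme. A trajectorial interpretation of Doob's martingale inequalities. \emph{Ann. Appl. Probab.}, 23, 2013.
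\bibitem[Arjevani et~al.(2023)]{Arj} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.
\bibitem[Attia and Koren(2023)]{AK} A.~Attia and T.~Koren. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. In \emph{ICML}, 2023.
\bibitem[Bertsekas and Tsitsiklis(2000)]{BT} D.~P. Bertsekas and J.~N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.}, 10, 2000.
\bibitem[Blanchet et~al.(2019)]{BCMS} J.~Blanchet, C.~Cartis, M.~Menickelly, and K.~Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. \emph{INFORMS J. Optim.}, 1, 2019.
\bibitem[Byrd et~al.(2012)]{Byrd} R.~H. Byrd, G.~M. Chin, J.~Nocedal, and Y.~Wu. Sample size selection in optimization methods for machine learning. \emph{Math. Program.}, 134, 2012.
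\bibitem[Carmon et~al.(2020)]{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem[Cutkosky and Mehta(2020)]{CM} A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD. In \emph{ICML}, 2020.
\bibitem[Dann et~al.(2017)]{DLB} C.~Dann, T.~Lattimore, and E.~Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. In \emph{NeurIPS}, 2017.
\bibitem[Drori and Shamir(2020)]{DS} Y.~Drori and O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. In \emph{ICML}, 2020.
\bibitem[Duchi et~al.(2011)]{DHS} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12, 2011.
\bibitem[Faw et~al.(2022)]{Faw} M.~Faw, I.~Tziotis, C.~Caramanis, A.~Mokhtari, S.~Shakkottai, and R.~Ward. The power of adaptivity in SGD: Self-tuning step sizes with unbounded gradients and affine variance. In \emph{COLT}, 2022.
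\bibitem[Ghadimi and Lan(2013)]{GL} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 23, 2013.
\bibitem[Jin et~al.(2024)]{JWW} R.~Jin, X.~Wang, and B.~Wang. Stability and convergence analysis of AdaGrad for non-convex optimization via novel stopping time-based techniques. arXiv:2409.05023, 2024.
\bibitem[Kesten(1958)]{Kesten} H.~Kesten. Accelerated stochastic approximation. \emph{Ann. Math. Statist.}, 29, 1958.
\bibitem[Levy(2017)]{Levy} K.~Y. Levy. Online to offline conversions, universality and adaptive minibatch sizes. In \emph{NeurIPS}, 2017.
\bibitem[Li and Orabona(2019)]{LO} X.~Li and F.~Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. In \emph{AISTATS}, 2019. arXiv:1805.08114.
\bibitem[Liu and Yuan(2022)]{LY} J.~Liu and Y.~Yuan. On almost sure convergence rates of stochastic gradient methods. In \emph{COLT}, 2022.
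\bibitem[Liu et~al.(2023)]{Liu} Z.~Liu, T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~L. Nguyen. High probability convergence of stochastic gradient methods. In \emph{ICML}, 2023.
\bibitem[Ou and Wang(2026)]{OW} W.~Ou and X.~Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.
\bibitem[Robbins and Monro(1951)]{RM} H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}, 22, 1951.
\bibitem[Schaul et~al.(2013)]{SZL} T.~Schaul, S.~Zhang, and Y.~LeCun. No more pesky learning rates. In \emph{ICML}, 2013.
\bibitem[Sebbouh et~al.(2021)]{SGD21} O.~Sebbouh, R.~M. Gower, and A.~Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. In \emph{COLT}, 2021.
\bibitem[Ward et~al.(2019)]{WWB} R.~Ward, X.~Wu, and L.~Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. In \emph{ICML}, 2019.
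\bibitem[Zhuang et~al.(2019)]{ZCO} Z.~Zhuang, A.~Cutkosky, and F.~Orabona. Surrogate losses for online learning of stepsizes in stochastic non-convex optimization. In \emph{ICML}, 2019.
\end{thebibliography}

\appendix
\section{Appendix}

In one-step computations, we omit the index $t$ and mark the index $t+1$ by a superscript $+$.

\subsection{Proof of Theorem~\ref{thm:nec}}

Let $\Lambda$ be equal to $1$ on $(-\infty,0]$ and linear between consecutive non-negative integers, with $\Lambda(2k)=2^{-k}$ and $\Lambda(2k+1)=0$. For a sequence $\tau=(\tau_k)_{k\ge0}$ with $0\le\tau_k\le2^{-k-1}$, let $v_\tau=\max\{\Lambda,\tau_k\}$ on $[2k,2k+2]$ and $v_\tau=1$ on $(-\infty,0]$. Then $v_\tau$ is $1$-Lipschitz, $0\le v_\tau\le1$, and $\int_0^\infty v_\tau\le4$. Define
\[
f_\tau(p,q)=c\left(\frac{q^2}2-\int_0^pv_\tau\right),\qquad c=\min\left\{M,\frac\Delta4,\frac1{2\bar\eta}\right\}.
\]
Start at the origin, and let the noise be $(0,\pm S)$ with a uniform sign. Each $f_\tau$ satisfies the assumptions, and the first coordinate evolves as $p_{t+1}=p_t+c\eta_tv_\tau(p_t)$.

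Suppose, for a contradiction, that the sum in the statement is almost surely finite for every $\tau$. Then the gradients tend to zero almost surely. In particular $q_t\to0$, and $|q_{t+1}-q_t|=\eta_t|cq_t\pm S|$ shows that $\eta_t^*:=\sup_{i\ge t}\eta_i\to0$. For both kinds of rule, $\eta_t^*$ is a function of the seed and of $g_1,\dots,g_t$ only.

Let $N_k=\lceil1/\chi(c2^{-k-2})\rceil$. We choose $\tau$ inductively. Given $\tau_0,\dots,\tau_{k-1}$, consider the auxiliary problem in which all later entries are zero. There $v(2k+1)=0$, so $v(p)\le2k+1-p$ for $p\le2k+1$. Since $c\eta_t\le1/2$, it follows that $p_t\le2k+1-2^{1-t}$ for all $t$. Choose $t_k\ge1$ such that, on the auxiliary problem,
\begin{equation}\label{eq:tk}
\Pr\big[c\,\eta^*_{t_k}>1/N_k\big]\le2^{-k},
\end{equation}
and set $\tau_k=2^{-k-t_k}$.

Consider now the final sequence $\tau$. Its function $v_\tau$ agrees with the $k$-th auxiliary one on $(-\infty,2k+1-2^{1-t_k}]$, because $\Lambda\ge\tau_k$ on $[2k,2k+1-2^{1-t_k}]$. With the same seed and signs, the two runs have the same iterates and gradients up to time $t_k$. So $p_{t_k}<2k+1$, and \eqref{eq:tk} holds on the final problem as well. By the Borel--Cantelli lemma, almost surely for all large $k$, the increments of $p_t$ from time $t_k$ on are at most $1/N_k$.

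The function $v_\tau$ is continuous and positive, $p_t$ is non-decreasing, and $v_\tau(p_t)\to0$. Hence $p_t\to\infty$. For all large $k$, at least $N_k$ iterates therefore have $p_t\in[2k+\frac32,2k+\frac52]$, where the gradient has norm at least $c2^{-k-2}$. Each of these disjoint intervals contributes at least $1$ to the sum, which is a contradiction.\qed

\subsection{Proofs of Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:counter}]
Expanding $m^+=(1-a)m+ag$ and using $2\langle m,h\rangle\le\|m\|^2+\|h\|^2$, we get
\begin{equation}\label{eq:m}
\|m^+\|^2\le(1-a)\|m\|^2+a\|h\|^2+2a(1-a)\langle m,\zeta\rangle+a^2\|g\|^2 .
\end{equation}
Let $P=(r-\|m\|)_+^2$ and $\vartheta=(1+a)^{-1/2}$. If the minimum in \eqref{eq:rule} is attained by its second entry, then $r^+\le\|m^+\|$ and $P^+=0$. Otherwise $n^+=n+1$, and $(r^+)^2\le\vartheta^2r^2+J$. The map $w\mapsto(\sqrt w-\|m^+\|)_+^2$ is non-decreasing and $1$-Lipschitz, so in both cases
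\[
P^+\le(\vartheta r-\|m^+\|)_+^2+J .
\]
Let $\hat m=m/\|m\|$, or $\hat m=0$ if $m=0$. Then $\|m^+\|\ge(1-a)\|m\|+a\langle\hat m,g\rangle$. With $p=(\vartheta r-(1-a)\|m\|)_+\le r$, this gives
\[
P^+\le(p-a\langle\hat m,g\rangle)^2+J\le p^2+2ar\|h\|-2ap\langle\hat m,\zeta\rangle+a^2\|g\|^2+J .
\]
Now $p\le\vartheta\sqrt P+a\|m\|$, $\vartheta^2\le1-a/2$, and $r^2-2r\|m\|\le P\le r^2$. Therefore
\[
p^2\le\left(1-\frac a2\right)P+2ar\|m\|+a\|m\|^2\le P-\frac a2r^2+3ar\|m\|+a\|m\|^2 .
\]
Using $3r\|m\|\le r^2/8+18\|m\|^2$ and $2r\|h\|\le r^2/8+8\|h\|^2$, we arrive at
\[
P^+\le P-\frac a4r^2+19a\|m\|^2+8a\|h\|^2-2ap\langle\hat m,\zeta\rangle+a^2\|g\|^2+J .
\]
Adding $20$ times \eqref{eq:m} proves the claim, with $z=40a(1-a)m-2ap\hat m$. Finally, $\|z\|^2\le a^2(40\|m\|+2r)^2\le1604\,aD\le2D$.
\end{proof}

\begin{lemma}\label{lem:psi}
Let $\sigma>0$. For all $v,w\in\R^d$ and $\lambda\ge0$:
\begin{itemize}
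\item[(i)] $\psi$ is convex and increasing in the norm, and $\psi(\lambda v)\le\max\{\lambda^2,\lambda^4\}\psi(v)$.
\item[(ii)] $\omega(v+w)\le2\omega(v)+2\omega(w)$.
\item[(iii)] $\|\nabla\psi(v)\|\le4\omega(v)\|v\|$, and hence $\|\nabla\psi(v)\|^2\le16\psi(v)$.
\item[(iv)] $\psi(v+w)\le Q(v,w)+12\omega(w)\|w\|^2$, where $Q(v,w):=\psi(v)+\langle\nabla\psi(v),w\rangle+12\omega(v)\|w\|^2\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
By scaling, take $\sigma=1$. With $x=\|v\|$, the radial and tangential eigenvalues of $\nabla^2\psi(v)$ are
\[
\psi''(x)=\frac{12x^2+6x^4+2x^6}{(1+x^2)^3}\in[0,12\omega(v)],\qquad
\frac{\psi'(x)}x=\frac{4x^2+2x^4}{(1+x^2)^2}\in[0,4\omega(v)].
\]
This gives convexity, monotonicity and (iii). The rest of (i) follows from $\omega(\lambda v)\le\max\{1,\lambda^2\}\omega(v)$. Part (ii) holds because $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$ and $y\mapsto y/(1+y)$ is increasing and subadditive. By (ii), the Hessian has norm at most $24(\omega(v)+\omega(w))$ on the segment from $v$ to $v+w$, so Taylor's formula gives the upper bound in (iv). Finally, (iii) implies $Q(v,w)\ge\omega(v)(\|v\|^2-4\|v\|\|w\|+12\|w\|^2)\ge0$.
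\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Define the predictable vectors $\bar e=(1-a)e+aq$ and $\bar m=(1-a)m+ah$, so that $e^+=\bar e+a\zeta$ and $m^+=\bar m+a\zeta$. By Lemma~\ref{lem:psi}(ii) and \eqref{eq:inv},
\[
(n^+-1)\,\omega(a\zeta)\le2(n^+-1)\big(\omega(m^+)+\omega(\bar m)\big)\le2K+2n\,\omega(\bar m).
\]
Multiply Lemma~\ref{lem:psi}(iv), at $v=\bar e$ and $w=a\zeta$, by $n^+-1$. Since $Q\ge0$ and $n^+-1\le n$, we obtain
\begin{equation}\label{eq:phi}
\Phi^+\le n\psi(\bar e)+\langle\nabla\psi(\bar e),\zeta\rangle+\big(12a\,\omega(\bar e)+24a\,\omega(\bar m)+24Ka^2\big)\|\zeta\|^2 .
\end{equation}
By \eqref{eq:u}, $\|e\|\le1.1\mu+\|h\|$. The same bound holds for $\|\bar e\|$ and $\|\bar m\|$, so their squares are at most $3(\mu^2+\|h\|^2)$. Hence
\[
\max\{\omega(\bar e),\omega(\bar m)\}\le\frac{3(\mu^2+\|h\|^2)}{\sigma^2+\|h\|^2},
\]
and the last term of \eqref{eq:phi} is at most $R$.

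For the first term, write $\bar e=(1-\frac a4)\lambda e+\frac a4(4q)$, where $\lambda=\frac{1-a}{1-a/4}\le1-\frac{3a}4$. Since $\|4q\|\le\mu$, Lemma~\ref{lem:psi}(i) gives
\[
n\psi(\bar e)\le n\left(1-\frac a4\right)\lambda^2\psi(e)+\frac14\psi(\mu)=\lambda\Phi+\frac14\psi(\mu)\le\Phi-\frac34(1-a)\psi(e)+\frac14\psi(\mu).
\]
As $\frac34(1-a)\ge\frac12$, this proves the stated inequality with $z'=\nabla\psi(\bar e)$. The bound on $z'$ follows from Lemma~\ref{lem:psi}(iii) and $\|\bar e\|\le\max\{\|e\|,\mu\}$. Finally, \eqref{eq:u} gives $\|h\|\le\|e\|+1.1\mu\le2.1\max\{\|e\|,\mu\}$, and $2.1^4<20$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:adapt}}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
By Hoeffding's lemma, for every $\lambda>0$ the process
\[
\exp\left(\lambda\sum_{t\le T}\langle Z_t,\zeta_t\rangle-\frac{\lambda^2S^2}2\sum_{t\le T}\|Z_t\|^2\right)
\]
is a non-negative supermartingale that starts at $1$. By Ville's inequality, it stays below $1/\delta$ for all $T$ with probability at least $1-\delta$. Take $\lambda=2\kappa/(LS^2)$.
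\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:s}]
Relations \eqref{eq:u} and \eqref{eq:e} use no bound on $s_t$, and they hold here with $\mu_t=\|m_t\|\le\|e_t\|+\|u_t\|$. We show by induction that $\nu_t:=\|e_t\|-\|u_t\|/3\le4S/3$.

At the start, $\|e_1\|\le S+(\|e_1\|+\|u_1\|)/10$, so $\|e_1\|\le\frac{10}9S+\frac19\|u_1\|$ and the claim holds. For the inductive step, since $\frac15+\frac1{30}\le\frac14$,
\[
\nu^+\le\nu-a\|e\|+aS+\frac a4\big(\|e\|+\|u\|\big)=\left(1-\frac{3a}4\right)\nu+aS\le\frac{4S}3 .
\]
Therefore $\|u_t\|\le\|m_t\|+\|e_t\|\le\|m_t\|+\|u_t\|/3+4S/3$, that is, $\|u_t\|\le\frac32\|m_t\|+2S$. We conclude that
\[
\|g_t\|\le\|u_t\|+\frac{\|m_t\|}{10}+S\le2\|m_t\|+3S
\]
for all $t$, and the lemma follows from \eqref{eq:s}.
\end{proof}

\end{document}
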